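# A Short Proof of Attack-Resilient Pulse-Based Synchronization in Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse-coupled oscillators (PCOs) exchange anonymous pulses, so a receiver cannot tell a forged pulse from a genuine one. Wang and Wang proposed a "cut-off" mechanism that filters pulses by counting them. Their main theorem concerns $N$ oscillators with network degree $d>\lfloor N/2\rfloor$, whose legitimate phases start in an arc shorter than $\pi$. It guarantees synchronization against $\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$ colluding stealthy Byzantine attackers, or twice as many non-colluding ones. We give a short, self-contained proof with the same hypotheses and the same contraction factor. One counting argument covers the attack-free, non-colluding and colluding cases together. We also show that the variant proposed for unknown $N$ can fail under its stated condition $d>\lfloor 2N/3\rfloor$, and we give constants for which it is valid.

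**Index Terms.** Synchronization, pulse-coupled oscillators, stealthy Byzantine attacks, cut-off mechanism.

## I. Introduction

Pulse-coupled oscillators originated as models of cardiac pacemakers and fireflies [2], [3], and now serve as inexpensive clock synchronization protocols. When all nodes are honest, their behavior from within a half circle is well understood. For a delay-advance phase response, the shortest arc containing the phases shrinks to a point on strongly connected graphs [4], [5], and more generally on rooted graphs [6].

A compromised node can defeat such protocols with well-timed pulses. Wang and Wang studied this threat first for all-to-all networks [7], [8], and then in [1] for networks of degree $d>\lfloor N/2\rfloor$. In the mechanism of [1], an oscillator responds to a pulse only if it has recently heard neither too few nor too many others. Later papers obtain other guarantees by changing the mechanism. Arbitrary initial phases are treated in [9] for $d>\lfloor 2N/3\rfloor$, and heterogeneous frequencies on robust graphs are treated in [10]. We know of no proof for the mechanism of [1] other than the original one.

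This paper gives a simpler proof of the main result of [1], namely its Theorems 2 and 3, which include the attack-free Theorem 1. The original argument rests on four lemmas about the position of the phases on the circle. It separates arcs shorter and longer than $\pi/2$, examines seven scenarios in the absence of attacks, and transfers these to the two attack models by analogy. Our proof has two lemmas and ends with one dichotomy.

The contributions are: 1) a single proof for both attack models and all arc lengths below $\pi$, in which attack pulses are counted explicitly; 2) a treatment of colluding attackers that assumes nothing about their timing except stealthiness; and 3) a counterexample to the extension to unknown $N$ in [1, Sec. VI], with a corrected statement.

Several ingredients are borrowed. Cutting a firing round at its midpoint, using a majority count over two rounds, and the resulting factor $1-l/2$ all come from [1]. So does the reason that pulses are rejected between rounds. Invariance of the containing arc is standard [4]–[6], and viewing clock synchronization as repeated averaging is classical in fault-tolerant computing [11], [12]. The simplification comes from Lemma 2, which applies equally to either half of a round. It lets us choose a contracting half just by counting who emits in it, without classifying which oscillators jumped and why the others did not.

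Sec. II recalls the mechanism and Sec. III the attack models. Sec. IV contains the proof. Sec. V treats unknown $N$.

## II. The Pulse-Based Synchronization Mechanism

There are $N$ oscillators on a graph without self-loops, which may be directed. Let $d(i)$ be the smaller of the indegree and outdegree of oscillator $i$, and let $d=\min_i d(i)$. Time starts at $0$, the free-running period is $T=2\pi$, and the coupling strength is $l\in(0,1]$. Put

$$\lambda_i=\lfloor (d(i)-\lfloor N/2\rfloor)/4\rfloor. \tag{1}$$

---

**Mechanism 1** [1]. Each legitimate oscillator $i$ behaves as follows.

1. Its phase $\phi_i$ grows at unit speed.
2. When $\phi_i$ reaches $T$, it fires a pulse to its out-neighbors and resets $\phi_i$ to $0$.
3. It *accepts* a pulse received at time $t$ exactly when:
   - a) a full period has passed since time $0$;
   - b) it has received at least $\lambda_i$ earlier pulses in the *short window* $(t-T/4,\,t]$; and
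   - c) it has received fewer than $d(i)-2\lambda_i$ earlier pulses in the *long window* $(t-3T/4,\,t]$.

An accepted pulse changes the phase to

$$\phi_i^+=\phi_i+lF(\phi_i),\qquad F(\phi)=\begin{cases}-\phi,&0\le\phi\le T/2,\\ T-\phi,&T/2<\phi\le T.\end{cases} \tag{2}$$

A rejected pulse leaves the phase unchanged, but is still counted in b) and c).

---

Pulses arrive without delay. As in [1], simultaneous pulses are processed one at a time. We allow them to be emitted in any order, and "earlier" and "first" respect that order.

The *containing arc* is the shortest arc of the circle that holds all legitimate phases. Its length at time $t$ is $\delta(t)$.

## III. Stealthy Byzantine Attacks

Of the $N$ oscillators, $M$ are attackers. We use only two properties of the attack models in [1, Sec. IV].

- **Stealthiness.** Consecutive pulses of any one attacker are more than $T/2$ apart.
- **Non-collusion.** If the attackers do not collude, each attack pulse is accepted by at least one legitimate oscillator.

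The second property holds because a non-colluding attacker, by definition, emits a pulse only when that pulse enlarges the containing arc of its neighbors. Colluding attackers may also emit pulses that merely prepare the ground for other pulses. We allow them any stealthy schedule.

To treat both models at once, call an oscillator and its pulses *regular* unless it is a colluding attacker. Let $K$ be the number of colluding attackers, so that $K=0$ or $K=M$. There are $n=N-K$ regular oscillators.

## IV. Synchronization under Stealthy Byzantine Attacks

Throughout this section we make the assumptions of [1].

**Assumption 1.** We have $d>\lfloor N/2\rfloor$ and $\delta(0)<\pi$. The attackers are stealthy. With $\lambda=\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$, their number satisfies $M\le2\lambda$ if they do not collude, and $M\le\lambda$ if they do.

Every legitimate $i$ then satisfies

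$$M\le2\lambda_i,\qquad K\le\lambda_i, \tag{3}$$

$$d(i)-3\lambda_i>N/2,\qquad d(i)-3\lambda_i\ge (N+K)/2. \tag{4}$$

Indeed, if $\lambda_i=0$, then $K=0$ and (4) is the degree assumption. If $\lambda_i\ge1$, then (1) gives $d(i)-3\lambda_i\ge\lfloor N/2\rfloor+\lambda_i\ge(N+\lambda_i)/2$.

We first divide time into rounds. Call an instant a *start* if, before any event at that instant, all legitimate phases lie in $(T/2,T]$ and one of them equals $T$. No pulse is accepted before time $T$, so the leading end of the initial arc reaches phase $T$ at a start $a_0\in(0,T]$.

Given a start $a_k$, let $b_k$ be the first time by which every legitimate oscillator has fired, counting from $a_k$. *Round $k$* is $[a_k,b_k]$. Let $a_{k+1}$ be the first legitimate firing time after $b_k$. From $a_k$ until $a_{k+1}$, define the *nominal firing time* of a legitimate oscillator $i$ by

$$x_i(t)=\begin{cases}t+T-\phi_i(t)&\text{before $i$ fires,}\\ t-\phi_i(t)&\text{after $i$ fires.}\end{cases} \tag{5}$$

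Thus $x_i\ge t$ before the firing, $x_i=t$ at the firing, and $x_i\le t$ afterwards. Only accepted pulses change $x_i$. Let $I_k=[a_k,c_k]$ be the smallest interval containing all the $x_i$ at the start. Its length $\delta_k$ is less than $T/2$, and $\delta_0=\delta(0)$.

**Lemma 1.** *Under Assumption 1, the following hold for every $k\ge0$.*

1. *Each legitimate oscillator $i$ fires exactly once in $I_k$. During $I_k$, the value $x_i$ stays in $I_k$, and a pulse accepted at time $t$ changes it to*
$$x_i^+=(1-l)x_i+lt. \tag{6}$$
2. *In the gap $(b_k,a_{k+1})$, no pulse is accepted and no regular pulse is emitted.*
3. *The instant $a_{k+1}$ is a start. With the $x_i$ evaluated at the end of round $k$,*
$$I_{k+1}=T+[\min_i x_i,\ b_k]\subseteq T+I_k. \tag{7}$$

*Proof.* We argue by induction on $k$, so $a_k$ is a start.

1) While $t$ and $x_i$ lie in $I_k$, we have $|x_i-t|<T/2$. Both lines of (5) then give $F(\phi_i)=x_i-t$. This proves (6), which in turn keeps $x_i$ in $I_k$. Until $i$ fires we have $t\le x_i\le c_k$, so it fires by $c_k$. Its phase $t-x_i$ then stays below $T/2$ for the rest of $I_k$.

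2) A pulse at a time $t$ in the gap comes from an attacker. Let $i$ be a legitimate receiver. If $t\le b_k+T/4$, the long window contains all of round $k$. It therefore holds at least $d(i)-M\ge d(i)-2\lambda_i$ earlier pulses, and c) fails.

If $t>b_k+T/4$, the short window lies in the gap. With colluding attackers, it holds at most $K-1<\lambda_i$ earlier pulses, and b) fails. With non-colluding attackers, b) fails for the first pulse of the gap, since $\lambda_i\ge M/2>0$. That first pulse would thus be rejected by everyone whenever it was sent, so it is never emitted.

3) At the end of the round all $x_i$ lie in $[a_k,b_k]\subseteq I_k$, and the last oscillator to fire has $x_i=b_k$. By 2), the phases then run freely until $a_{k+1}=T+\min_i x_i$. This is a start, at which the new nominal firing times are $x_i+T$. ∎

Let $m_k$ be the midpoint of $I_k$. Split $I_k$ into an early half $E_k=[a_k,m_k]$ and a late half $L_k=(m_k,c_k]$. Each half is shorter than $T/4$. For a half $H$, let $H^-$ be its predecessor in the sequence $E_0,L_0,E_1,L_1,\dots$ The next lemma says that a busy half following a quiet one contracts the interval.

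**Lemma 2.** *Under Assumption 1, let $H$ be a half of $I_k$ with $k\ge1$. Suppose that*

- *(A) at most $N/2$ legitimate oscillators fire in $I_k\setminus H$, and*
- *(B) each of them receives fewer than $n/2$ regular pulses in $H^-$.*

*Then each of them accepts a pulse in $H$, and $\delta_{k+1}\le(1-l/2)\delta_k$.*

*Proof.* Let $t\in H$. By (7),

$$t-3T/4\ \ge\ a_{k-1}+T/4\ >\ m_{k-1}\quad\text{if }H=E_k,$$

$$t-3T/4\ >\ c_k-T\ =\ b_{k-1}\quad\text{if }H=L_k.$$

Since the gaps contain no regular pulses, every regular pulse in the long window of $t$ lies in $H^-\cup H$.

*Acceptance.* Let $i$ be a legitimate oscillator that fires in $I_k\setminus H$. By (A), (3) and (4), it receives at least $d(i)-M-N/2>\lambda_i$ pulses in $H$. Since $H$ is shorter than $T/4$, the last of them satisfies b). Let $p$ be the *first* pulse that $i$ receives in $H$ satisfying b), and let $t$ be its time.

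Set aside the regular pulses of $H^-$. We claim that at most $K+\lambda_i$ other pulses precede $p$ in its long window.

- If $p$ is the first pulse that $i$ receives in $H$, they all come from colluding attackers. By stealthiness there are at most $2K\le K+\lambda_i$ of them.
- Otherwise the pulse just before $p$ failed b), so at most $\lambda_i$ of them lie in the short window of $p$. The remaining interval $(t-3T/4,\,t-T/4]$ precedes $H$ and has length $T/2$, so it contributes at most $K$.

By (B) and (4), the total number of pulses preceding $p$ in its long window is less than

$$n/2+K+\lambda_i=(N+K)/2+\lambda_i\le d(i)-2\lambda_i .$$

So c) holds. Condition a) holds because $t\ge a_1>T$. Hence $i$ accepts $p$.

*Contraction.* We now know that every legitimate oscillator fires or accepts a pulse in $H$. By Lemma 1, this event occurs no later than $b_k$.

If $H=E_k$, the event leaves $x_i\le(1-l)c_k+lm_k=c_k-l\delta_k/2$. Until $i$ fires, (6) can only decrease $x_i$. Hence $b_k\le c_k-l\delta_k/2$.

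If $H=L_k$, the event leaves $x_i\ge(1-l)a_k+lm_k=a_k+l\delta_k/2$. Later updates average $x_i$ with times greater than $m_k$, so this bound lasts to the end of the round.

In either case (7) gives $\delta_{k+1}\le(1-l/2)\delta_k$. ∎

It remains to find such a half in any two consecutive rounds.

**Theorem 1** ([1, Theorems 1–3]). *Consider $N$ PCOs under Mechanism 1, with $l\in(0,1]$, $d>\lfloor N/2\rfloor$ and $\delta(0)<\pi$. Suppose that $M$ of them are stealthy Byzantine attackers, where*

- *$M\le2\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$ if they do not collude, and*
- *$M\le\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$ if they collude.*

*Then $\delta(t)\to0$. More precisely,*

$$\delta_{k+2}\le(1-l/2)\,\delta_k\qquad\text{for all }k\ge1. \tag{8}$$

*Proof.* Each regular oscillator emits at most one pulse in $I_j$, by Lemma 1 or by stealthiness. Let $e_j$ be the number of regular oscillators that emit in $E_j$.

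Suppose that $e_j\le n/2$ for some $j\in\{k,k+1\}$. Then $H=L_j$ satisfies (A). It also satisfies (B), because an oscillator that fires in $E_j$ does not receive its own pulse.

Otherwise, each of $L_k$ and $L_{k+1}$ contains fewer than $n/2$ regular pulses. Then $H=E_{k+1}$ satisfies (A) and (B).

Lemma 2 therefore applies in round $k$ or round $k+1$. The sequence $(\delta_j)$ is non-increasing by (7), so (8) follows. Finally, for $a_k\le t<a_{k+1}$ we have $\phi_i\equiv t-x_i \pmod T$ with $x_i\in I_k$. Hence $\delta(t)\le\delta_k\to0$. ∎

The definition of synchronization in [1] also requires the collective period to be $T$.

**Corollary 1** (cf. [1, Corollaries 1 and 2]). *Under the conditions of Theorem 1, $\delta(t)$ is non-increasing, and there is a time $t^*$ such that all legitimate firings of round $k$ lie within $\delta_k$ of $t^*+kT$. Once the containing arc has length zero, the legitimate oscillators fire together with period exactly $T$.*

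*Proof.* During a round, $t$ lies between the values $x_i$ of the first and last oscillators to fire. So (6) cannot increase $\max_i x_i-\min_i x_i=\delta(t)$. By (7) and (8), the intervals $I_k-kT$ are nested and shrink to a point $t^*$. If $\delta(t)=0$, every later $I_k$ is the single point $t^*+kT$. ∎

**Remark 1.** For arcs shorter than $\pi/2$, the proof in [1] gives contraction in every round. This follows here too. If $k\ge1$ and $\delta_k\le T/4$, the long window of any $t\in E_k$ lies after $b_{k-1}$, so Lemma 2 does not need (B) for $H=E_k$. We may then take $H=E_k$ when $e_k>n/2$, and $H=L_k$ otherwise.

## V. The Case where $N$ is Unknown to Individual Oscillators

The threshold (1) depends on $N$. Mechanism 2 of [1] is Mechanism 1 with (1) replaced by $\lambda_i=\lfloor d(i)/9\rfloor$. Corollary 4 and Theorems 4 and 5 of [1] assert that it synchronizes the network when $d>\lfloor2N/3\rfloor$ and $\delta(0)<\pi$, with no attackers or with boundedly many. These constants do not imply (4), and the assertions fail already for $M=0$.

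**Example 1.** Take two cliques $\{u_j\}$ and $\{v_j\}$, with $j\in\mathbb Z/13\mathbb Z$, and join each $u_j$ to $v_j,\dots,v_{j+5}$. Then $N=26$, and every degree is $18>\lfloor2N/3\rfloor=17$. Under Mechanism 2, acceptance requires at least $2$ earlier pulses in the short window and fewer than $14$ in the long window.

Start one clique at phase $2T/3$ and the other at phase $T/3$. As long as no phase jumps, the cliques fire alternately, at intervals $T/3$ and $2T/3$. The $12$ pulses that an oscillator receives from its own clique arrive at phase $0$ or $T$, where $F$ vanishes. When the other clique fires, those $12$ pulses are inside the long window and outside the short one. Of the $6$ incoming pulses, the first two therefore fail b) and the other four fail c). No phase ever jumps, and $\delta(t)=2\pi/3$ for all $t$.

A change of constants repairs the statement.

**Theorem 2.** *Let $q\ge8$ be an integer, and run Mechanism 1 with $\lambda_i=\lfloor d(i)/q\rfloor$ in place of (1). Suppose that $d>qN/(2q-7)$ and $\delta(0)<\pi$. If there are at most $2\lfloor d/q\rfloor$ non-colluding or at most $\lfloor d/q\rfloor$ colluding stealthy Byzantine attackers, then the conclusions of Theorem 1 and Corollary 1 hold.*

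*Proof.* The proofs in Sec. IV use the thresholds, degrees and attacker bounds only through (3) and (4). Here (3) is immediate. The degree condition gives $2d(i)-N>7d(i)/q\ge7\lambda_i$. Thus $d(i)-3\lambda_i>(N+\lambda_i)/2$, which implies (4). ∎

**Remark 2.** With $q=14$, Theorem 2 keeps the degree condition $d>\lfloor2N/3\rfloor$ and tolerates fewer attackers than claimed in [1]. With $q=9$, it keeps Mechanism 2 and its attacker bounds, and requires $d>9N/11$.

## VI. Conclusions

In terms of nominal firing times, the cut-off mechanism is an averaging process on nested intervals. Under the degree, half-circle and attacker assumptions of [1], any two consecutive rounds after the initial one contain a half in which every legitimate oscillator fires or accepts a pulse. This fact gives the main theorem of [1] for both colluding and non-colluding attackers. The same argument covers unknown $N$ once the constants are corrected.

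## References

[1] Z. Wang and Y. Wang, "An attack-resilient pulse-based synchronization strategy for general connected topologies," arXiv:2001.05560, 2020. Section and statement numbers refer to this version.

[2] C. S. Peskin, *Mathematical Aspects of Heart Physiology*. Courant Institute of Mathematical Sciences, New York University, 1975.

[3] R. Mirollo and S. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM Journal on Applied Mathematics*, 50(6):1645–1662, 1990.

[4] Y. Wang, F. Núñez, and F. J. Doyle III, "Energy-efficient pulse-coupled synchronization strategy design for wireless sensor networks through reduced idle listening," *IEEE Transactions on Signal Processing*, 60(10):5293–5306, 2012.

[5] F. Núñez, Y. Wang, and F. J. Doyle III, "Synchronization of pulse-coupled oscillators on (strongly) connected graphs," *IEEE Transactions on Automatic Control*, 60(6):1710–1715, 2015.

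[6] A. V. Proskurnikov and M. Cao, "Synchronization of pulse-coupled oscillators and clocks under minimal connectivity assumptions," *IEEE Transactions on Automatic Control*, 62(11):5873–5879, 2017.

[7] Z. Wang and Y. Wang, "Pulse-coupled oscillators resilient to stealthy attacks," *IEEE Transactions on Signal Processing*, 66(12):3086–3099, 2018.

[8] Z. Wang and Y. Wang, "Attack-resilient pulse-coupled synchronization," *IEEE Transactions on Control of Network Systems*, 6(1):338–351, 2019.

[9] Z. Wang and Y. Wang, "Global synchronization of pulse-coupled oscillator networks under Byzantine attacks," arXiv:2005.04216, 2020.

[10] J. Yan and H. Ishii, "Secure synchronization of heterogeneous pulse-coupled oscillators," arXiv:2403.12218, 2024.

[11] L. Lamport and P. M. Melliar-Smith, "Synchronizing clocks in the presence of faults," *Journal of the ACM*, 32(1):52–78, 1985.

[12] J. L. Welch and N. Lynch, "A new fault-tolerant algorithm for clock synchronization," *Information and Computation*, 77(1):1–36, 1988.
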